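\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\newenvironment{keywords}{\flushleft {\bf Keywords.}}{ }

\newcommand{\RR}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Set}{\mathcal{S}}
\newcommand{\cone}{\operatorname{cone}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{On the Shapes of Preferences That Allow\\ Actually Efficient Negotiation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Parties who negotiate over $m$ continuous issues, and who can fall back on a {\it status quo}, can in general manipulate any Pareto efficient method. We ask which assumptions on the shape of their preferences remove this obstacle. A model is specified by a family of convex bodies closed under translations and dilations. It contains all the continuous utilities, with one peak and thin indifference surfaces, whose super-level sets belong to the family.

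Suppose that there are at least four parties, or that there are at least two and efficiency is meant in the strict sense that no other point is as good for everybody. We prove that an efficient, individually rational and non-manipulable method exists if and only if all the bodies are homothetic to one simplex, that is, if and only if the parties regard the same $m+1$ criteria as perfect complements. In that case an explicit egalitarian method is also continuous, symmetric and immune to collusion. In every other case there is an independent prior on four profiles under which every Bayesian equilibrium of every protocol, randomized and iterative ones included, violates efficiency or individual rationality with probability at least $1/10$.

We then consider the smaller models in which a party has an ideal point and measures losses by a common, possibly asymmetric, distance. For two issues, a strictly convex unit ball and any number $n\geq2$ of parties, a method with the three properties exists if and only if the ball lies in the hexagon generated by three of its boundary points that positively span the plane. The Reuleaux triangle is an example.
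\end{abstract}

\begin{keywords}
Negotiation, Pareto Efficiency, Status Quo, Manipulation, Actual Inefficiency, Perfect Complements, Simplex.
\end{keywords}
\tableofcontents
\newpage

\begin{flushright}
\emph{\scriptsize{Happy families are all alike; every unhappy family is unhappy in its own way. (Tolstoy)}}
\end{flushright}
\vspace{1cm}

\section{Introduction}\label{Sec1}

A mediator who knows the preferences of the parties can find a settlement that wastes nothing and leaves nobody below the {\it status quo}. In practice the preferences have to be declared, and a party who knows something about the others can gain by declaring false ones. The settlement is then efficient for the declarations, but it need not be efficient for the parties.

Barzanti and Mastroleo \cite{BM12} call this phenomenon \emph{actual inefficiency}. They argue that, with convex preferences and a {\it status quo} inside the negotiation domain, every efficient method is manipulable by a party or by a collusion. They also stress that the damage depends on the class of utilities to which the modeller confines the parties, and they close by asking whether randomization can help. This suggests a classification problem: \emph{for which classes of utilities is there any procedure at all that stays efficient when the parties behave strategically?}

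The two extremes are well understood. With one issue, Moulin's generalized medians \cite{Mou80} include a method that is efficient, individually rational and non-manipulable. With several issues and all convex preferences there is none. The conflict goes back to Hurwicz \cite{Hur72} for exchange economies. For public decisions, Zhou \cite{Zho91} proved that a non-manipulable rule whose range has dimension at least two is dictatorial; see \cite{BJ94} for the remaining rules and \cite{DPS02} for lotteries. Myerson and Satterthwaite \cite{MS83} found the corresponding obstacle to Bayesian implementation in bilateral trade.

Between the extremes, models have mostly been examined one at a time. Euclidean distances and strictly convex norms are treated in \cite{PSS92,vdS00}, and further rigidity results have recently appeared in \cite{CW26,Jia26}. On the positive side, perfect complements admit truthful and efficient division of private goods \cite{Nic04,LX13}. The work closest to ours is that of Brandt, Greger, Segal-Halevi and Suksompong \cite{BGSS24} on public budgets, where proportionality takes the place of a {\it status quo}. They prove impossibility for $\ell_1$ and $\ell_\infty$ preferences and possibility for Leontief preferences. These results do not say whether perfect complements are one exception among many.

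We show that, among the models defined by the shapes of the super-level sets, they are the only one. This holds for four or more parties. It holds from two parties on with the strict notion of efficiency used in \cite{BM12}, or when the shapes have no flat contacts. The methods are not assumed to be continuous, symmetric or deterministic, and the shapes are not assumed to be smooth or polyhedral. There is also no intermediate case: either honesty is safe even from collusions, or there is a very simple prior for which no game has an equilibrium that is always efficient and individually rational. We know of no earlier classification of this kind.

In Section \ref{Sec2} we define the models and state this dichotomy as Theorem \ref{Thm:main}. In Section \ref{Sec3} we construct the method for simplices. We also show that two parties with cubical super-level sets can negotiate efficiently in the ordinary sense, so that the hypothesis of the theorem cannot simply be dropped.

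In Section \ref{Sec4} we characterize simplices by the absence of a configuration of four tangent cones, and we turn any such configuration into a negotiation in which each of two parties can impose its own ideal point almost exactly. In Section \ref{Sec5} we deduce the lower bound on actual inefficiency.

In Section \ref{Sec6} we pass to models in which the ideal point determines the preferences. Here strictly convex exceptions appear in every dimension, and for two issues we find all the strictly convex distances that are exceptions.

\section{Negotiation Models}\label{Sec2}

There are $n\geq2$ parties and $m\geq1$ issues. The negotiation domain is $\RR^m$; bounded domains are discussed in Example \ref{Ex:budget} and at the end of Section \ref{Sec5}. A \emph{convex body} is a compact convex set $K$ whose interior $K^\circ$ is not empty. Its \emph{homothets} are the sets $a+\lambda K$ with $a\in\RR^m$ and $\lambda>0$. For $c\in K^\circ$, the \emph{gauge of $K$ about $c$} is
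$$\gamma_{K,c}(x)=\inf\{t>0\mid x\in c+t(K-c)\}.$$
Following \cite{BM12}, we write
$$\F(u,x)=\{y\mid u(y)\geq u(x)\},\qquad \F^+(u,x)=\{y\mid u(y)>u(x)\},$$
and $\F(\vec u,x)=\bigcap_i\F(u_i,x)$ for a profile $\vec u=(u_1,\ldots,u_n)$.

\begin{definition}
A \emph{shape family} is a non-empty family $\K$ of convex bodies in $\RR^m$ that contains the homothets of its members. Its \emph{model} $\U(\K)$ is the set of all continuous $u:\RR^m\to\RR$ which have a unique maximizer $\hat u$ and satisfy
$$\F(u,x)\in\K\quad\mbox{and}\quad\F^+(u,x)=\F(u,x)^\circ\qquad\mbox{for all }x\neq\hat u.$$
\end{definition}

A model thus prescribes what the indifference surfaces look like, but not where they are or how large they are. One may take all convex bodies, which gives essentially the class studied in \cite{BM12}, or all ellipsoids, or the homothets of any single body.

\subsection{Efficiency and Manipulability}

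\begin{definition}
A point $x$ is \emph{efficient} for $\vec u$ if no point of $\F(\vec u,x)$ is strictly better for some party. It is \emph{strictly efficient} if $\F(\vec u,x)=\{x\}$. It is \emph{improving}, or individually rational, with respect to the {\it status quo} $x_0$ if $x\in\F(\vec u,x_0)$.
\end{definition}

The Pareto frontier of \cite{BM12} is the set of strictly efficient points. The two notions of efficiency agree when super-level sets are strictly convex.

We identify a negotiation method with its settlement map $\Set(\vec u,x_0)\in\RR^m$. The method is (strictly) efficient, or improving, if all its settlements are. It is \emph{symmetric} if the order of the parties is irrelevant.

\begin{definition}
A method is \emph{non-manipulable} if
$$u_i(\Set(\vec u,x_0))\geq u_i(\Set(\tilde u_i,\vec u_{-i},x_0))$$
for all $\vec u$, $x_0$, $i$ and $\tilde u_i$. It is \emph{collusion-proof} if, whenever a set of parties changes the settlement by changing its declarations, at least one of its members is strictly worse off.
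\end{definition}

All our models are invariant under translations, so we put $x_0=0$ unless stated otherwise.

\subsection{Protocols and Actual Efficiency}

A manipulable method might still reach the true frontier in equilibrium. To allow for this, we consider arbitrary games.

A \emph{protocol} gives each party a measurable set of strategies, and assigns to each strategy profile, measurably, a lottery on $\RR^m$. A strategy may be a complete plan for a dialogue of any length, so iterative and randomized procedures are included. A \emph{prior} draws the utilities of the parties independently, each from a finite set of bounded members of the model. Each party observes its own utility and maximizes its expectation. By an \emph{equilibrium} we mean a Bayesian Nash equilibrium in mixed strategies.

\begin{definition}
The \emph{actual inefficiency} of an equilibrium is the probability that the settlement fails to be both efficient and improving for the true profile. A model is \emph{actually efficient} if, for every prior, some protocol has an equilibrium with zero actual inefficiency.
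\end{definition}

This asks very little, since the mediator may tailor the protocol to the prior and may select the equilibrium.

\begin{theorem}\label{Thm:main}
Let $\K$ be a shape family and let $n\geq2$. Assume at least one of the following:
\begin{enumerate}
\item[\rm(H1)] $n\geq4$;
\item[\rm(H2)] efficiency is understood throughout in the strict sense;
\item[\rm(H3)] any two members of $\K$ with disjoint interiors have at most one common point.
\end{enumerate}
Then the following statements are equivalent.
\begin{enumerate}
\item[\rm(i)] $\K$ consists of the homothets of one simplex.
\item[\rm(ii)] On $\U(\K)$ there is a strictly efficient, improving, symmetric, continuous and collusion-proof method.
\item[\rm(iii)] On $\U(\K)$ there is an efficient, improving and non-manipulable method.
\item[\rm(iv)] $\U(\K)$ is actually efficient.
\end{enumerate}
If they fail, there is a prior, supported on four profiles, under which every equilibrium of every protocol has actual inefficiency at least $1/10$.
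\end{theorem}

Continuity in (ii) refers to the pseudometric (\ref{Eq:metric}) below.

\section{Remarkable Exceptions}\label{Sec3}

\subsection{Simplices}\label{Sec3.1}

Let $\K$ consist of the homothets of a simplex. After rescaling its inner facet normals, we obtain linear functionals $\xi_0,\ldots,\xi_m$ with sum zero, such that $\xi=(\xi_0,\ldots,\xi_m)$ maps $\RR^m$ isomorphically onto the hyperplane of vectors with sum zero. We call them the \emph{criteria}. For $w\in\RR^{m+1}$ put
$$\Delta(w)=\{x\mid \xi_j(x)\geq w_j\mbox{ for all }j\}.$$
If $\sum_jw_j<0$ this set is a member of $\K$, and all members arise in this way. If $\sum_jw_j=0$ it is the single point with $\xi(x)=w$. In both cases $w_j$ is the minimum of $\xi_j$ on the set. If $\sum_jw_j>0$ the set is empty.

For $u\in\U(\K)$ write $\F(u,x)=\Delta(w^u(x))$. The vector $w^u(x)$ lists how much of each criterion the party needs in order to be as well off as at $x$. We use the pseudometric
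\begin{equation}\label{Eq:metric}
d(u,v)=\min\Big\{1,\ \sup_x\max_j|w^u_j(x)-w^v_j(x)|\Big\}.
\end{equation}
Define
$$\ell_u(x)=\max_j\big(w^u_j(x)-\xi_j(x_0)\big),\qquad G(x)=\max_j\xi_j(x-x_0).$$
Thus $\ell_u$ measures a level of welfare by the largest increase over the {\it status quo} that it requires in any one criterion.

\begin{lemma}\label{Lem:index}
The function $\ell_u$ is continuous and represents the same preferences as $u$. Moreover $\ell_u(x_0)=0$ and $\ell_u\leq G$.
\end{lemma}

\begin{proof}
The vector $w^u(x)$ depends only on $u(x)$. If $u(x')>u(x)$, then $\F(u,x')\subset\F(u,x)^\circ$, so every coordinate of $w^u$ is larger at $x'$ than at $x$. Since $x$ lies in $\F(u,x)$ but not in its interior, $w^u(x)\leq\xi(x)$ with equality in some coordinate. This gives $\ell_u\leq G$ and $\ell_u(x_0)=0$.

Let $x_k\to x$. The sets $\F(u,x_k)$ lie in a common compact set, and any limit of points chosen from them lies in $\F(u,x)$. Hence $\liminf_k w^u_j(x_k)\geq w^u_j(x)$. The set $\F^+(u,x)\cup\{\hat u\}$ is dense in $\F(u,x)$, and each of its points lies in $\F(u,x_k)$ for large $k$. Hence $\limsup_k w^u_j(x_k)\leq w^u_j(x)$.
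\end{proof}

Our method is Kalai's egalitarian solution \cite{Kal77}, applied to these indices:
\begin{equation}\label{Eq:method}
\Set_\Delta(\vec u,x_0)=\arg\max_x\ \min_i\ \ell_{u_i}(x).
\end{equation}
Egalitarian rules built on an ordinal benchmark were used for Leontief preferences over private goods by Li and Xue \cite{LX13}. Here the benchmark is the family of simplices $\{G\leq g\}$, which are oriented opposite to those of $\K$ and grow out of the {\it status quo}.

\begin{theorem}\label{Thm:simplex}
For all $n$ and $m$, the method $\Set_\Delta$ is well defined, strictly efficient, improving, symmetric, continuous and collusion-proof.
\end{theorem}

\begin{proof}
The objective in (\ref{Eq:method}) is continuous, vanishes at $x_0=0$ and is negative outside the compact set $\F(\vec u,0)$. It therefore has a maximum $g\geq0$. Each $\ell_{u_i}$ takes the value $g$ by the intermediate value theorem, so
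$$\{\ell_{u_i}\geq g\}=\Delta(w^i)\qquad\mbox{with}\quad\max_jw^i_j=g.$$
The set of maximizers is $\Delta(w)$, where $w_j=\max_iw^i_j$. At an interior point of this set all the indices would exceed $g$. So it is a single point $x^*$, and $\xi(x^*)=w$. In particular $G(x^*)=g$. Since $g\leq\ell_{u_i}(x^*)\leq G(x^*)$, we obtain
\begin{equation}\label{Eq:equal}
\ell_{u_1}(x^*)=\cdots=\ell_{u_n}(x^*)=G(x^*)=g.
\end{equation}
The settlement is improving because $g\geq0$, and strictly efficient because the maximizer is unique. Symmetry is clear.

Suppose that a non-empty set $C$ of parties changes its declarations, that the new settlement is $x'$, and that no member of $C$ is worse off. For $i\in C$ we have $G(x')\geq\ell_{u_i}(x')\geq g$. For $k\notin C$, equation (\ref{Eq:equal}) at the declared profile gives $\ell_{u_k}(x')=G(x')\geq g$. So $x'$ maximizes the true objective, and $x'=x^*$.

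Finally, let profiles converge in the pseudometric (\ref{Eq:metric}), and let the {\it status quo} converge too. The objectives then converge uniformly. Their maximizers eventually lie in a compact super-level set of the limit objective, and every accumulation point of them maximizes that objective. By uniqueness the settlements converge.
\end{proof}

For $m=1$ every convex body is a simplex, and $\Set_\Delta$ is the familiar rule that moves away from the {\it status quo} until the first party wishes to stop.

\begin{example}\label{Ex:budget}
Let a fund be divided among $m+1$ uses, and let party $i$ value the amounts $y_0,\ldots,y_m$ by $\min_j\varphi_{ij}(y_j)$, where the $\varphi_{ij}$ are arbitrary increasing homeomorphisms of $\RR$. The criteria are the changes in the amounts. The feasible set is itself a simplex $\D=\Delta(w^0)$, with $w^0\leq0$ because it contains the {\it status quo}. Theorem \ref{Thm:simplex} remains true if (\ref{Eq:method}) is maximized over $\D$. It suffices to include $w^0$ in the maximum that defines $w$, which leaves $\max_jw_j=g$ unchanged.
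\end{example}

\subsection{Two Parties and Flat Contacts}

The next result shows that Theorem \ref{Thm:main} needs some hypothesis such as (H1)--(H3). It concerns norms in which any three pairwise intersecting balls have a common point, a property whose study goes back to Hanner \cite{Han56}. The maximum norm has this property, because intervals do.

\begin{proposition}\label{Prop:cube}
Let $\K$ be the family of balls of such a norm. For $n=2$ there is an improving and non-manipulable method on $\U(\K)$ which is efficient in the ordinary sense.
\end{proposition}

\begin{proof}
This time put $\ell_u(x)=\min\{\|y\|\mid y\in\F(u,x)\}$. As in Lemma \ref{Lem:index}, this function is continuous and at most $\|x\|$. It vanishes exactly when $u(x)\leq u(0)$, and on $\F(u,0)$ it represents the same preferences as $u$.

Let $g$ be the maximum of $\min\{\ell_{u_1},\ell_{u_2}\}$. If $g=0$, choose $x^*=0$. If $g>0$, the possibly degenerate balls $\{\ell_{u_1}\geq g\}$, $\{\ell_{u_2}\geq g\}$ and $\{\|x\|\leq g\}$ meet pairwise, and we choose $x^*$ in all three. In both cases $x^*$ is improving and
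$$\ell_{u_1}(x^*)=\ell_{u_2}(x^*)=\|x^*\|=g.$$
No point is strictly better for both parties, by the definition of $g$. If $x$ were strictly better for one party and as good for the other, then nearby interior points of the latter's super-level set at $x^*$ would be strictly better for both. Hence $x^*$ is efficient.

If party 1 obtained a strictly better point $x'$ by lying, then $\ell_{u_2}(x')=\|x'\|\geq\ell_{u_1}(x')>g$, which is impossible. The same holds for party 2.
\end{proof}

\section{Other Shapes Imply Manipulability}\label{Sec4}

\subsection{Crossings}

For a convex body $K$ and $y\in\partial K$, the open cone of directions that enter $K$ from $y$ is
$$T(K,y)=\{\lambda(c-y)\mid c\in K^\circ,\ \lambda>0\}.$$
The \emph{cones of $\K$} are the sets $T(K,y)$ with $K\in\K$ and $y\in\partial K$. The point $y$ is \emph{regular} if $K$ has only one outer unit normal $\nu$ there. We then call $\nu$ a \emph{regular normal} of $K$, and $T(K,y)$ is the half-space
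$$H_\nu=\{z\mid\langle\nu,z\rangle<0\}.$$
We use the classical fact that a convex body is the intersection of its supporting half-spaces at regular points \cite[Theorem 18.8]{Roc70}.

\begin{definition}
Two cones $P$ and $Q$ \emph{face} each other if $Q\cap P=\emptyset$ and $Q\cap(-P)\neq\emptyset$. A \emph{crossing} is a quadruple $(P_1,P_2,Q_1,Q_2)$ of cones of $\K$ such that $Q_1$ faces $P_2$, $Q_2$ faces $P_1$, and
$$P_1\cap(-P_2)\neq\emptyset,\qquad Q_1\cap Q_2\neq\emptyset.$$
\end{definition}

The cones $P_i$ will describe two true preferences in conflict, and the cones $Q_i$ will describe two lies.

\begin{theorem}\label{Thm:crossing}
A shape family without crossings consists of the homothets of one simplex.
\end{theorem}

\begin{proof}
Let $N$ be the set of all regular normals of all members of $\K$, and fix $L\in\K$. For each $\nu\in N$ choose a point $z_\nu$ that minimizes $\langle\nu,\cdot\rangle$ on $L$, and put $Z_\nu=T(L,z_\nu)$. Then $Z_\nu\subseteq-H_\nu$, so $Z_\nu$ faces $H_\nu$. Let $\mu\neq\nu$ belong to $N$.

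First, $z_\nu$ does not minimize $\langle\mu,\cdot\rangle$ on $L$. Otherwise $Z_\nu$ would face both $H_\mu$ and $H_\nu$. Since $\nu-\mu\in H_\mu\cap(-H_\nu)$, the quadruple $(H_\mu,H_\nu,Z_\nu,Z_\nu)$ would be a crossing. It follows that
$$Z_\nu\cap H_\mu\neq\emptyset.$$

Now consider the quadruple $(Z_\mu,H_\nu,Z_\nu,H_\mu)$. Both facing conditions hold, and its last two cones meet. As it is not a crossing, $Z_\mu\cap(-H_\nu)=\emptyset$. This says that $z_\mu$ \emph{maximizes} $\langle\nu,\cdot\rangle$ on $L$.

Consequently, for each $\nu\in N$, the affine function $z\mapsto\max_L\langle\nu,\cdot\rangle-\langle\nu,z\rangle$ vanishes at every $z_\mu$ with $\mu\neq\nu$, and is positive at $z_\nu$. The points $z_\nu$ are therefore affinely independent, and $|N|\leq m+1$.

Every member of $\K$ is a bounded intersection of half-spaces with normals in $N$, and this requires at least $m+1$ normals. So every member is a simplex whose set of outer facet normals is $N$. Any two such simplices are homothetic.
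\end{proof}

\subsection{Forcing a Settlement}

We now use a crossing to construct a negotiation that both sides can win. The device of declaring a well-chosen set of acceptable points, and letting efficiency and individual rationality do the rest, is due to Hurwicz \cite{Hur72}.

Given $u_1$ and $u_2$, let $\vec u$ be the profile in which the odd-numbered parties have utility $u_1$ and the even-numbered parties have utility $u_2$.

\begin{theorem}\label{Thm:force}
Assume one of {\rm(H1)--(H3)}, and suppose that $\K$ has a crossing. For every $\theta\in(0,1)$ there are $u_1,u_2,\tilde u_1,\tilde u_2\in\U(\K)$, with values in $(0,1]$ and with $\tilde u_i\neq u_i$, such that
\begin{enumerate}
\item[\rm(a)] $u_1(x)+u_2(x)\leq1+\theta$ for all $x$;
\item[\rm(b)] for $i=1,2$, every point $x$ that is efficient and improving for the profile $(\tilde u_i,\vec u_{-i})$ satisfies $u_i(x)\geq1-\theta$.
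\end{enumerate}
\end{theorem}

\begin{proof}
Throughout the proof $\{i,k\}=\{1,2\}$.

\emph{The bodies.} Take $h\in Q_1\cap Q_2$, and take $h'\in P_1\cap(-P_2)$ so short that $h+h'\in Q_2$. The points $a_1=-h$ and $a_2=-h-h'$ are distinct, and
$$-a_i\in Q_i,\qquad a_k-a_i\in P_k.$$
Whenever $p'-p=\lambda(c-y)$ with $y\in\partial K$, $c\in K^\circ$ and $\lambda>0$, the homothet $p+\lambda(K-y)$ contains $p'$ in its interior and has the cone $T(K,y)$ at its boundary point $p$. Hence there are $A_i,B_k\in\K$, both having $a_i$ on their boundary, such that
$$0\in A_i^\circ,\quad T(A_i,a_i)=Q_i,\qquad a_k\in B_k^\circ,\quad T(B_k,a_i)=P_k.$$

\emph{The utilities.} Choose $e_i\in Q_i\cap(-P_k)$, and choose $\eta>0$ so small that $c_k=a_i-\eta e_i$ lies in $B_k^\circ$ for both values of $k$. Define
$$\rho_k(x)=\begin{cases}\gamma_{B_k,a_k}(x)&\mbox{if }x\in B_k,\\ \gamma_{B_k,c_k}(x)&\mbox{if }x\notin B_k^\circ.\end{cases}$$
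Both expressions equal 1 on $\partial B_k$. So $\rho_k$ is continuous and vanishes only at $a_k$. For $t>0$ the set $\{\rho_k\leq t\}$ is a homothet of $B_k$ with interior $\{\rho_k<t\}$. Thus $u_k=\exp(-R\rho_k)$ belongs to $\U(\K)$ for every $R>0$. Since $a_1\neq a_2$, the function $\max\{\rho_1,\rho_2\}$ has a positive minimum, and (a) holds once $R$ is large. Fix such an $R$.

Next choose $\epsilon>0$ so small that, for both values of $i$, the point $y_i=a_i+\epsilon e_i$ lies in $A_i^\circ$ and $u_i\geq1-\theta$ on the segment $[a_i,y_i]$. Put $\tilde u_i=\exp(-\gamma_{A_i,y_i})$. Its peak is $y_i\neq a_i$.

\emph{Proof of {\rm(b)}.} The open convex cones $Q_i$ and $P_k$ are disjoint. So there is a linear functional $\phi$ that is positive on $Q_i$ and negative on $P_k$, and we normalize it by $\phi(e_i)=1$. Then $\phi(\cdot-a_i)$ is non-negative on $A_i$ and non-positive on $B_k$.

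Let $x$ be efficient and improving for $(\tilde u_i,\vec u_{-i})$. Since $0\in A_i$, we have $t:=\gamma_{A_i,y_i}(x)\leq1$. Put $s=(1-t)\epsilon$ and
$$x'=y_i+t(a_i-y_i)=a_i+se_i\in[a_i,y_i].$$
As $a_i\in\partial A_i$, we have $\tilde u_i(x')=\tilde u_i(x)$. Moreover $x\in(1-t)y_i+tA_i$, so $\phi(x-a_i)\geq s\geq0$. In particular neither $x$ nor $x'$ lies in $B_k^\circ$. Now $\phi(\cdot-c_k)\leq\eta$ on $B_k$, while $x'-c_k=(1+s/\eta)(a_i-c_k)$ with $a_i\in\partial B_k$. Therefore
$$\rho_k(x)\ \geq\ \frac{\phi(x-c_k)}{\eta}\ \geq\ 1+\frac s\eta\ =\ \rho_k(x'),$$
that is, $u_k(x')\geq u_k(x)$.

Suppose that $u_i(x)<1-\theta$. Then $u_i(x')>u_i(x)$. So $x'\neq x$, and $x'$ is at least as good as $x$ for each of $\tilde u_i$, $u_k$ and $u_i$, hence for every party. Each hypothesis now gives a contradiction.
\begin{itemize}
\item Under (H1), party $i+2$ has utility $u_i$ and strictly prefers $x'$.
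\item Under (H2), the existence of $x'$ already contradicts strict efficiency.
\item Under (H3), note that $\F(\tilde u_i,x')$ contains both $x$ and $x'$, so it belongs to $\K$. It lies in $\{\phi(\cdot-a_i)\geq s\}$, while $\F(u_k,x')\in\K$ lies in $\{\phi(\cdot-a_i)\leq s\}$. The two sets thus meet only at $x'$, and party $k$ strictly prefers $x'$ to $x$.\qedhere
\end{itemize}
\end{proof}

For $\theta<1/3$ it follows at once that every efficient and improving method is manipulable at $\vec u$ by party 1 or by party 2, acting alone.

\section{Actual Inefficiency}\label{Sec5}

Statement (b) of Theorem \ref{Thm:force} mentions no method, so it constrains every protocol. In the next theorem $q$ measures how far the parties are from complete mutual information.

\begin{theorem}\label{Thm:bayes}
Assume one of {\rm(H1)--(H3)}, and suppose that $\K$ does not consist of the homothets of one simplex. Then there are $u_1,u_2,\tilde u_1,\tilde u_2\in\U(\K)$ with the following property. Let $0<q\leq1/2$. Starting from the profile $\vec u$, replace the utility of party $i$ by $\tilde u_i$ with probability $q$, independently for $i=1,2$. Under this prior, every equilibrium of every protocol has actual inefficiency at least $q/5$.
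\end{theorem}

\begin{proof}
By Theorem \ref{Thm:crossing} there is a crossing. Apply Theorem \ref{Thm:force} with $\theta=1/35$, and fix a protocol and an equilibrium. Again $\{i,k\}=\{1,2\}$.

Let $V_i$ be the expectation of $u_i$ at the settlement, conditional on the profile $\vec u$. By (a), $V_1+V_2\leq1+\theta$. Let $\beta_i$ be the probability that the settlement is not both efficient and improving, conditional on the profile $(\tilde u_i,\vec u_{-i})$. By (a) and (b), conditional on that profile, the expectation of $u_i$ is at least $1-\theta-\beta_i$ and the expectation of $u_k$ is at most $2\theta+\beta_i$.

When its utility is $u_i$, party $i$ is free to play the strategy that it uses when its utility is $\tilde u_i$. This is not profitable, and utilities are positive, so
$$(1-q)V_i+q(2\theta+\beta_k)\ \geq\ (1-q)(1-\theta-\beta_i).$$
Adding the two inequalities gives
$$\beta_1+\beta_2\ \geq\ (1-q)(1-3\theta)-4q\theta\ \geq\ \frac{1-7\theta}2=\frac25.$$
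Each of the profiles $(\tilde u_i,\vec u_{-i})$ has probability $q(1-q)\geq q/2$. The actual inefficiency is therefore at least $q/5$.
\end{proof}

The order of magnitude is correct for this prior. A protocol that always returns one fixed point, efficient and improving for $\vec u$, fails with probability at most $2q$.

\begin{proof}[Proof of Theorem \ref{Thm:main}]
Theorem \ref{Thm:simplex} shows that (i) implies (ii), and (ii) plainly implies (iii). Under (iii), honest declaration is an equilibrium for every prior, which gives (iv). If (i) fails, Theorem \ref{Thm:bayes} with $q=1/2$ gives the bound $1/10$, so (iv) fails.
\end{proof}

\begin{remark}
The obstruction is local. In the proof of Theorem \ref{Thm:force} the segments $[a_i,y_i]$ can be taken arbitrarily close to the {\it status quo}. They contain all four peaks, and a settlement is only ever compared with their points. Theorem \ref{Thm:bayes} therefore holds on every convex negotiation domain $\D$ with $x_0\in\D^\circ$. Taking all convex bodies for $\K$, with $m\geq2$, we see that the randomization suggested in \cite{BM12} cannot guarantee settlements on the true Pareto frontier that respect the {\it status quo}.
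\end{remark}

\section{Ideal Point Models}\label{Sec6}

In $\U(\K)$ a party's peak may lie anywhere inside one of its super-level sets, and the proof of Theorem \ref{Thm:force} relies on this freedom. Applied models are often smaller, with a single utility for each ideal point. Such models have further exceptions.

\subsection{Strictly Convex Exceptions}

Fix criteria $\xi_0,\ldots,\xi_m$ as in Subsection \ref{Sec3.1}. They divide $\RR^m$ into the $m+1$ cones
$$C_j=\{z\mid\xi_j(z)=\min_k\xi_k(z)\}.$$

\begin{definition}
A utility $u$ is \emph{single-peaked along $\xi$}, with peak $a$, if
$$u(a+z+z')<u(a+z)\qquad\mbox{for all $j$ and all }z,z'\in C_j\mbox{ with }z'\neq0.$$
\end{definition}

For $m=1$ this is ordinary single-peakedness. In general these are the negatives of the strictly $\triangle$-star-quasiconvex functions, which Com\u{a}neci \cite{Com23} introduced to locate optima in a tropical convex hull. As follows from \cite[Lemma 19]{Com23}, they include strictly concave utilities in every dimension, such as
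$$u(x)=-\sum_j\Big(\xi_j(x-a)-\min_k\xi_k(x-a)\Big)^2.$$

Given peaks $a_1,\ldots,a_n$, put
\begin{equation}\label{Eq:trop}
w^i_j=\xi_j(a_i)-\max_k\xi_k(a_i),\qquad W_j=\max_iw^i_j\leq0,
\end{equation}
and let $x^*$ be the unique point for which $\xi_j(x^*)-W_j$ does not depend on $j$. This is the tropical projection of the {\it status quo} onto the tropical convex hull of the peaks \cite{CGQ04,DS04}. What we add is its behaviour under manipulation.

\begin{proposition}\label{Prop:trop}
On the utilities that are single-peaked along $\xi$, the method that selects $x^*$ is strictly efficient, improving and collusion-proof, for all $n$ and $m$.
\end{proposition}

\begin{proof}
Say that party $i$ \emph{holds} $j$ if $w^i_j=W_j$. In that case $x^*-a_i\in C_j$, so the party is strictly hurt by every move from $x^*$ along a non-zero vector of $C_j$. Every $j$ is held by somebody, and the cones cover $\RR^m$. Hence $x^*$ is strictly efficient.

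Each party $i$ holds an index $j$ with $w^i_j=W_j=0$. For this index $-x^*\in C_j$, so $x^*$ is improving.

Suppose that a set of parties changes $W$ into $W'$, and $x^*$ into $x'\neq x^*$. Then $x'-x^*\in C_j$ for every $j$ that minimizes $W'_j-W_j$. It suffices to show that some member of the set holds such a $j$ at the true profile. If the minimum is negative, take any minimizing $j$. A party that held $j$ must have changed its declaration, so it is a member. If the minimum is non-negative, take any member and an index $j$ that it holds with $W_j=0$. Then $W'_j-W_j\leq0$, so $j$ is minimizing.
\end{proof}

\subsection{Classification for Two Issues}

Let $K\subset\RR^2$ be a strictly convex body with $0\in K^\circ$, and write $\gamma=\gamma_{K,0}$. The \emph{ideal point model of $K$} consists of the utilities $u_a(x)=-\gamma(x-a)$, with $a\in\RR^2$. We show that Proposition \ref{Prop:trop} accounts for all the exceptions among these models.

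\begin{theorem}\label{Thm:plane}
Let $K\subset\RR^2$ be a strictly convex body with $0\in K^\circ$, and let $n\geq2$. The ideal point model of $K$ admits an efficient, improving and non-manipulable method if and only if there are $v_0,v_1,v_2\in\partial K$ which positively span the plane and satisfy
\begin{equation}\label{Eq:hex}
K\subseteq[0,v_0]+[0,v_1]+[0,v_2].
\end{equation}
In that case the method can be chosen symmetric, collusion-proof and continuous in the ideal points.
\end{theorem}

Call $y,z\in\partial K$ a \emph{monotone pair} if
$$\gamma(\alpha y+\beta z)\geq\max\{\alpha,\beta\}\qquad\mbox{for all }\alpha,\beta\geq0.$$
The hexagon in (\ref{Eq:hex}) is the union of the three parallelograms $[0,v_j]+[0,v_k]$, one in each of the cones $\cone(v_j,v_k)$. So (\ref{Eq:hex}) says exactly that the three pairs $v_j,v_k$ are monotone.

\begin{lemma}\label{Lem:mono}
If $y,z$ is a monotone pair, then $\gamma(c+c')>\gamma(c)$ for all $c,c'\in\cone(y,z)$ with $c'\neq0$.
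\end{lemma}

\begin{proof}
For $\alpha\geq0$, the convex function $\beta\mapsto\gamma(\alpha y+\beta z)$ on $[0,\infty)$ has a minimum at $0$, so it is non-decreasing. The same holds with the variables exchanged. This gives the weak inequality. In case of equality $\gamma$ would be constant on $[c,c+c']$, contrary to strict convexity.
\end{proof}

For the next three lemmas, let $f(a,b)$ be an efficient, improving and non-manipulable method for two parties with ideal points $a$ and $b$. We use the option sets of Barber\`a and Peleg \cite{BP90},
$$O_1(b)=\{f(a,b)\mid a\in\RR^2\},\qquad O_2(a)=\{f(a,b)\mid b\in\RR^2\}.$$
Non-manipulability says that $f(a,b)$ is a point of $O_1(b)$ \emph{nearest} to $a$, in the sense that it minimizes $\gamma(\cdot-a)$. If $x$ is in the closure of $O_1(b)$, this forces $f(x,b)=x$. So $O_1(b)$ is closed, and $x\in O_1(b)$ if and only if $f(x,b)=x$. Since $f$ is improving, $0\in O_1(b)$. These facts, and the next lemma, hold equally with the parties exchanged.

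\begin{lemma}\label{Lem:sun}
The map $f(\cdot,b)$ is continuous. If $f(a,b)=x$, then $f(x+\lambda(a-x),b)=x$ for all $\lambda\geq0$.
\end{lemma}

\begin{proof}
Let $x\neq a$ be a point of $O_1(b)$ nearest to $a$. If $a'$ lies on the segment $(a,x]$, strict convexity gives $\F(u_{a'},x)\subseteq\F(u_a,x)^\circ\cup\{x\}$. Hence
\begin{equation}\label{Eq:segment}
f(a',b)=x\qquad\mbox{for all }a'\in(a,x].
\end{equation}
Suppose that two distinct points $x,x'$ are nearest to $a$, with $u_b(x')\geq u_b(x)$. Their midpoint is strictly better than $x$ for $u_b$ and for $u_a$, hence also for $u_{a'}$ when $a'$ is close to $a$. By (\ref{Eq:segment}) this contradicts efficiency. So nearest points in the closed set $O_1(b)$ are unique, and by compactness they depend continuously on $a$.

It remains to treat $x\neq a$ and $\lambda>1$. We use the fixed point argument from the theory of Chebyshev sets; see \cite{Vla73}. Since $a\notin O_1(b)$, for every $r>0$ the map
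$$c\longmapsto a-r\,\frac{f(c,b)-a}{\gamma(f(c,b)-a)}$$
is continuous from $a-rK$ to itself. By Brouwer's theorem it has a fixed point $c$. Then $a$ lies strictly between $c$ and $f(c,b)$, so $f(c,b)=f(a,b)=x$ by (\ref{Eq:segment}). Thus $c=a+r(a-x)/\gamma(x-a)$, and $r$ was arbitrary.
\end{proof}

For $x\in\RR^2$ define
$$Y_1(x)=\{y\in\partial K\mid f(x-y,x)=x\},\qquad Y_2(x)=\{z\in\partial K\mid f(x,x-z)=x\}.$$
These sets record the directions in which a party gives way when the other asks for $x$. By Lemma \ref{Lem:sun}, the defining equalities persist when $y$ and $z$ are multiplied by positive numbers. Two points of $\partial K$ are \emph{antipodal} if some non-zero linear functional attains its maximum on $K$ at one and its minimum at the other.

\begin{lemma}\label{Lem:anti}
Let $y,z$ be antipodal. For every $x$ we have $y\in Y_1(x)$ or $z\in Y_2(x)$. If $-x\in T(K,z)$, then $y\in Y_1(x)\cap Y_2(x)$.
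\end{lemma}

\begin{proof}
Put $A_\lambda=x+\lambda(K-y)$ and $B_\lambda=x+\lambda(K-z)$ for $\lambda\geq0$. These are the super-level sets at $x$ for the ideal points $x-\lambda y$ and $x-\lambda z$. By antipodality and strict convexity, $A_\lambda\cap B_1=\{x\}$.

We claim that if $O_1(x-z)$ meets some $A_\lambda$, then it contains $x$, that is, $z\in Y_2(x)$. Take the least such $\lambda$. If it is zero we are done. Otherwise $O_1(x-z)$ misses $A_\lambda^\circ$, so $f(x-\lambda y,x-z)\in\partial A_\lambda$. Party 1 is indifferent between this settlement and $x$. Party 2 strictly prefers $x$ unless the two coincide, so by efficiency they coincide. This proves the claim. In the same way, if $O_2(x-y)$ meets some $B_\lambda$, then $y\in Y_1(x)$.

By efficiency $f(x-y,x-z)\in A_1\cup B_1$, which gives the first statement. If $-x\in T(K,z)$, then $0\in B_\lambda$ for some $\lambda$. As $0$ belongs to every option set, $y\in Y_1(x)$. Exchanging the parties gives $y\in Y_2(x)$.
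\end{proof}

\begin{lemma}\label{Lem:generic}
There is a dense set of points $x$ such that every $y\in Y_1(x)$ and every $z\in Y_2(x)$ form a monotone pair.
\end{lemma}

\begin{proof}
We first check that $Y_1$ has a closed graph. Let $x_k\to x$ and $y_k\to y$, with $y_k\in Y_1(x_k)$. Since $x_k\in O_2(x_k-y_k)$, we have
$$\gamma(f(x_k-y_k,x)-x)\leq\gamma(x_k-x)\to0.$$
Lemma \ref{Lem:sun} then gives $f(x-y,x)=x$. The same argument applies to $Y_2$.

Take a countable family of closed arcs $V$ of $\partial K$ such that each point lies in arbitrarily short ones. The sets $\{x\mid Y_i(x)\cap V\neq\emptyset\}$ are closed, so their boundaries are nowhere dense. By Baire's theorem, the points lying on none of these boundaries are dense. Let $x$ be such a point, and let $y\in Y_1(x)$, $z\in Y_2(x)$ and $s>0$.

Choose an arc $V$ of the family containing $z$. For small $\delta>0$ there is $z'\in V\cap Y_2(x')$, where $x'=x-\delta sy$. With $b=x'-\delta z'$ we have
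$$f(x',b)=x',\qquad f(x',x)=x.$$
Party 2, with ideal point $b$, does not gain by declaring $x$. So $\gamma(x-b)\geq\gamma(x'-b)$, which reads $\gamma(z'+sy)\geq1$. Letting $V$ shrink gives $\gamma(z+sy)\geq1$. Exchanging the parties gives $\gamma(y+sz)\geq1$. By homogeneity the pair is monotone.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:plane}]
$(\Leftarrow)$ Take positive multiples $v'_j$ of the $v_j$ with sum zero, and define the criteria by $x=\sum_j\xi_j(x)v'_j$ and $\sum_j\xi_j(x)=0$. Then $C_j$ is the cone spanned by the two points $v_k$ with $k\neq j$. By Lemma \ref{Lem:mono} every $u_a$ is single-peaked along $\xi$, and Proposition \ref{Prop:trop} applies. Symmetry and continuity are evident from (\ref{Eq:trop}).

\noindent$(\Rightarrow)$ Let $f(a,b)$ be the settlement when party 1 declares $a$ and all the others declare $b$. Changing their declarations one at a time from $b$ to $b'$ never increases $u_b$. So $f$ is a non-manipulable two-party method. It is also efficient and improving, and the three lemmas apply.

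Let $p(t)$ be the point of $K$ with outer normal $(\cos t,\sin t)$. The map $p$ is continuous and runs counterclockwise around $\partial K$, pausing at corners. The arc $\Gamma_t=p([t-\pi,t])$ has antipodal endpoints. Call it \emph{good} if its endpoints form a monotone pair and it subtends an angle less than $\pi$ at the origin. Monotonicity is a closed condition, and it excludes an angle equal to $\pi$. So the set of $t$ for which $\Gamma_t$ is good is closed.

We claim that the good arcs cover $\partial K$. Their union is compact, so it suffices to cover a regular point $y_0=p(t_0)$, with normal $\nu=(\cos t_0,\sin t_0)$. Choose $x$ as in Lemma \ref{Lem:generic} in the open cone $-T(K,p(t_0+\pi))$. By Lemma \ref{Lem:anti}, $y_0\in Y_1(x)\cap Y_2(x)$. Every $y\in Y_1(x)\cup Y_2(x)$ thus forms a monotone pair with $y_0$. Such a $y$ does not belong to $T(K,y_0)=H_\nu$, that is,
\begin{equation}\label{Eq:half}
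\langle\nu,y\rangle\geq0\qquad\mbox{for all }y\in Y_1(x)\cup Y_2(x).
\end{equation}
By Lemma \ref{Lem:anti} again, the closed sets
$$\{t\mid p(t)\in Y_1(x)\}\qquad\mbox{and}\qquad\{t\mid p(t-\pi)\in Y_2(x)\}$$
cover the interval $[t_0,t_0+\pi]$. The first contains $t_0$ and the second contains $t_0+\pi$, so they share a point $t$ of the interval. The arc $\Gamma_t$ contains $y_0$, and its endpoints form a monotone pair. Along the arc, $\langle\nu,\cdot\rangle$ decreases from $y_0$ towards either endpoint. By (\ref{Eq:half}) the whole arc lies in the half-plane $\langle\nu,\cdot\rangle\geq0$, so it is good. This proves the claim.

Any two good arcs intersect, because any two closed half-circles of normals do. Fix a good arc $\Gamma$ with endpoints $v_0,v_1$, and let $J$ be the complementary closed arc. For $i=0,1$ let $J_i$ be the set of $v\in J$ such that the part of $J$ between $v_i$ and $v$ lies in a good arc. The set $J_i$ is closed and contains $v_i$. Every $v\in J$ lies in a good arc that meets $\Gamma$, so $J_0\cup J_1=J$. Since $J$ is connected, there is $v_2\in J_0\cap J_1$.

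The points $v_0,v_1,v_2$ cut $\partial K$ into three arcs, each contained in a good arc. Each subtends less than $\pi$, so the three points positively span the plane. Any two of them lie in the cone of a monotone pair. By Lemma \ref{Lem:mono} they form a monotone pair themselves, and (\ref{Eq:hex}) follows.
\end{proof}

\begin{example}
Let $K$ be a Reuleaux triangle with centre $0$ and vertices $v_0,v_1,v_2$. The arc from $v_0$ to $v_1$ is centred at $v_2$. Its tangents at $v_0$ and $v_1$ are therefore parallel to $v_1$ and $v_0$ respectively, and (\ref{Eq:hex}) holds. With this distance any number of parties can negotiate efficiently and honestly.

In general, (\ref{Eq:hex}) forces each $v_j$ to be a corner of $K$. Indeed, a unique normal at $v_j$ would be non-negative on all three points, which positively span the plane. So no smooth $K$ qualifies.
\end{example}

\section{Conclusions}

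We classified the models, defined by the shapes of super-level sets, in which strategic parties can be brought to an efficient and improving settlement. With four or more parties, or with the strict notion of efficiency, or without flat contacts, the only such models are those of $m+1$ common perfect complements. There an egalitarian method resists every collusion. In all the others an arbitrarily small doubt about two of the parties can make every protocol actually inefficient. Tying the preferences to the ideal point enlarges the class of exceptions. For two issues and a strictly convex distance we determined it exactly, and it is again organized around a simplex.

Three cases are not settled here. The first is that of two or three parties, with ordinary efficiency and flat contacts, where Proposition \ref{Prop:cube} shows that the answer is different, at least for two parties. The second is that of ideal point models with three or more issues, or with a unit ball that is not strictly convex, for which we have only the sufficient condition of Proposition \ref{Prop:trop}. The third is that of models which are not invariant under translations, such as the logarithmic budget utilities considered in \cite{BM12}.

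\begin{thebibliography}{BGSS24}

\bibitem[BGSS24]{BGSS24} F.~Brandt, M.~Greger, E.~Segal-Halevi and W.~Suksompong. Optimal budget aggregation with star-shaped preference domains. arXiv:2402.15904, 2024.

\bibitem[BJ94]{BJ94} S.~Barber\`a and M.~Jackson. A characterization of strategy-proof social choice functions for economies with pure public goods. \emph{Social Choice and Welfare}, 11:241--252, 1994.

\bibitem[BM12]{BM12} L.~Barzanti and M.~Mastroleo. On the actual inefficiency of efficient negotiation methods. arXiv preprint, January 2012.

\bibitem[BP90]{BP90} S.~Barber\`a and B.~Peleg. Strategy-proof voting schemes with continuous preferences. \emph{Social Choice and Welfare}, 7:31--38, 1990.

\bibitem[CGQ04]{CGQ04} G.~Cohen, S.~Gaubert and J.-P.~Quadrat. Duality and separation theorems in idempotent semimodules. \emph{Linear Algebra and its Applications}, 379:395--422, 2004.

\bibitem[Com23]{Com23} A.~Com\u{a}neci. Tropical convexity in location problems. arXiv:2307.04465, 2023.

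\bibitem[CW26]{CW26} S.~Chen and P.~Wang. Strategy-proof choice on strictly convex frontiers. arXiv:2609.26302, 2026.

\bibitem[DPS02]{DPS02} B.~Dutta, H.~Peters and A.~Sen. Strategy-proof probabilistic mechanisms in economies with pure public goods. \emph{Journal of Economic Theory}, 106:392--416, 2002.

\bibitem[DS04]{DS04} M.~Develin and B.~Sturmfels. Tropical convexity. \emph{Documenta Mathematica}, 9:1--27, 2004.

\bibitem[Han56]{Han56} O.~Hanner. Intersections of translates of convex bodies. \emph{Mathematica Scandinavica}, 4:65--87, 1956.

\bibitem[Hur72]{Hur72} L.~Hurwicz. On informationally decentralized systems. In C.~B. McGuire and R.~Radner, editors, \emph{Decision and Organization}. North-Holland, 1972.

\bibitem[Jia26]{Jia26} J.~Jia. Strategyproof aggregation in Euclidean spaces: rigidity and median optimality. arXiv:2609.19394, 2026.

\bibitem[Kal77]{Kal77} E.~Kalai. Proportional solutions to bargaining situations: interpersonal utility comparisons. \emph{Econometrica}, 45:1623--1630, 1977.

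\bibitem[LX13]{LX13} J.~Li and J.~Xue. Egalitarian division under Leontief preferences. \emph{Economic Theory}, 54:597--622, 2013.

\bibitem[Mou80]{Mou80} H.~Moulin. On strategy-proofness and single peakedness. \emph{Public Choice}, 35:437--455, 1980.

\bibitem[MS83]{MS83} R.~B. Myerson and M.~A. Satterthwaite. Efficient mechanisms for bilateral trading. \emph{Journal of Economic Theory}, 29:265--281, 1983.

\bibitem[Nic04]{Nic04} A.~Nicol\`o. Efficiency and truthfulness with Leontief preferences. A note on two-agent, two-good economies. \emph{Review of Economic Design}, 8:373--382, 2004.

\bibitem[PSS92]{PSS92} H.~Peters, H.~van der Stel and T.~Storcken. Pareto optimality, anonymity, and strategy-proofness in location problems. \emph{International Journal of Game Theory}, 21:221--235, 1992.

\bibitem[Roc70]{Roc70} R.~T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.

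\bibitem[vdS00]{vdS00} H.~van der Stel. Strategy-proofness, Pareto optimality and strictly convex norms. \emph{Mathematical Social Sciences}, 39:277--301, 2000.

\bibitem[Vla73]{Vla73} L.~P. Vlasov. Approximative properties of sets in normed linear spaces. \emph{Russian Mathematical Surveys}, 28(6):1--66, 1973.

\bibitem[Zho91]{Zho91} L.~Zhou. Impossibility of strategy-proof mechanisms in economies with pure public goods. \emph{Review of Economic Studies}, 58:107--119, 1991.

\end{thebibliography}
\end{document}
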